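# Minimum information Markov models of infinite order: existence and a sharp threshold for uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum information Markov model describes a stationary time series through a dependence function and a marginal distribution. Sukeda and Sei established its unique existence for bilinear dependence of finite order with a Gaussian marginal. We allow infinite order, any Polish state space and any marginal. The dependence function is a series of local, possibly unbounded terms. Each term is dominated by integrable functions of single observations, and the integrals of these bounds, called weights, are summable.

We show that the divergence rate minimization problem then has a solution. Under a further summability condition, automatic for pairwise terms, the solutions are exactly the stationary processes with the prescribed marginal and conditional structure. Let $W_n$ be the sum of the weights multiplied by their lags, with the lags truncated at $n$. If $\liminf W_n/\log n=0$, the solution is unique and mixing. For every sequence of lags and weights violating this condition, some binary problem has several solutions. If $W_n$ is bounded, the solution has a transition kernel of the original form. For a Gaussian marginal and summable bilinear dependence, we determine exactly when the solution is unique and has a trivial tail.

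## 1 Introduction

Many observed time series have two features that a Gaussian autoregression of fixed order cannot reproduce. Their marginal distribution is far from normal, and their dependence decays slowly with the lag. It is convenient to specify these features separately, but one must then know that the two specifications determine a process.

Such a separation is provided by the minimum information Markov kernel of Sei [16]. Given a dependence function $H$ of order $d$ and a distribution $r$, one seeks functions $\kappa$ and $\delta$ such that

$$
w(x_0\mid x_{-d},\dots,x_{-1})=\exp\{H(x_{-d},\dots,x_0)+\kappa(x_{1-d},\dots,x_0)-\kappa(x_{-d},\dots,x_{-1})-\delta(x_0)\}\tag{1}
$$

is a transition density with stationary marginal $r$. Sei solved this problem on finite state spaces and conjectured an extension to infinite ones. For $d=1$ it is the classical Schrödinger system [6, 12, 15], and its counterpart for independent observations was treated by Sei and Yano [17]. Sukeda and Sei [19] turned (1) into a statistical model. They obtained its unique existence for finite $d$, Gaussian $r$ and bilinear $H$, and left the other cases open.

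In this paper we let the order be infinite. We take $H=\sum_j h_j$, where $h_j$ has lag at most $\ell_j$ and weight $c_j$, and $\sum_jc_j<\infty$. The weight is the integral under $r$ of a bound for $h_j$ (Definition 1). Put $W_n=\sum_j\min(\ell_j,n)c_j$. We prove the following.

1. The divergence rate has a minimizer. If the weights remain summable when multiplied by the number of observations in each term, the minimizers are characterized by their conditional distributions (Theorem 1).
2. If $\liminf W_n/\log n=0$, the minimizer is unique and mixing (Theorem 2). No weaker condition on the lags and weights guarantees uniqueness (Theorem 3).
3. If $W_n$ is bounded, the minimizer has a kernel of the form (1), with $\kappa$ depending on the whole past (Theorem 4).
4. For Gaussian $r$ and summable bilinear $H$, a matrix equation decides whether the minimizer is unique with trivial tail (Theorem 5).

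For example, $H=\sum_{k\ge1}\theta_kx_0x_{-k}$ with $\theta_k=o(k^{-2})$ determines a unique mixing process for every marginal of finite variance. With $\theta_k=\varepsilon k^{-2}$ this fails for some two-point marginal, however small $\varepsilon>0$ is.

The closest earlier results at infinite order come from statistical mechanics, where $\delta$ is given and the marginal is unknown. For bounded interactions, Ruelle [14] proved uniqueness when $W_n$, computed with supremum norms, is bounded. The criterion of Berbee [2] allows a small multiple of $\log n$. Fröhlich and Spencer [8] proved that the inverse-square Ising chain has a phase transition, and Wang, Li, Chen and Yao [21] recently studied the onset of order in Ising chains in terms of the same quantity $W_n$. The classical theory of unbounded spins [5, 11] imposes growth conditions on the given one-site potential. Here that potential has to be constructed, the interactions are unbounded, and only integrability under $r$ is assumed. In this setting no positive multiple of $\log n$ is admissible.

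Several ideas in the proofs are borrowed. Theorem 1 is a constrained form of the Gibbs variational principle [9]. Theorem 2 uses the comparison of energy and entropy associated with Landau and Thouless [20]; see Simon and Sokal [18] for an earlier rigorous version. Theorem 3 adapts the cluster models of Fisher and Felderhof [7] and Hofbauer [10]. Theorem 5 uses standard arguments for Gaussian Gibbs measures [9, Chapter 13], and its scalar criterion is the condensation threshold of the spherical model [3].

Section 2 defines the model, states the results and gives examples. Section 3 discusses their limits. The theorems are proved in the Appendices.

### 1.1 Preliminaries and notation

Let $\mathcal X$ be a Polish space and $r$ a Borel probability measure on it. On $\Omega=\mathcal X^{\mathbb Z}$, the coordinates are $X_t$ and the shift is $(Tx)_t=x_{t+1}$. For $A\subset\mathbb Z$ we write $x_A$ for the restriction, $P_A$ for the marginal law and $r^A$ for the product measure. Intervals are integer intervals, and subscripts such as $\le0$ and $\ne0$ denote the corresponding sets. Let $\mathcal M$ be the set of stationary laws on $\Omega$ under which $X_0\sim r$.

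We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $I$ for mutual information. We use the standard properties of $\mathrm{KL}$: convexity, weak lower semicontinuity, the chain rule, monotonicity under marginalization, and convergence along increasing $\sigma$-fields. If $\mu$ has marginals $\mu_i$, then

$$
\mathrm{KL}(\mu\,\|\otimes_i\nu_i)=\mathrm{KL}(\mu\,\|\otimes_i\mu_i)+\sum_i\mathrm{KL}(\mu_i\|\nu_i).\tag{2}
$$

If $\tau$ takes finitely many values and $Y$ has conditional law $\mu_\tau$, then

$$
\mathrm{KL}(E\mu_\tau\|\nu)+I(\tau;Y)=E\,\mathrm{KL}(\mu_\tau\|\nu).\tag{3}
$$

Put $K_n(P)=\mathrm{KL}(P_{[1,n]}\|r^{[1,n]})$. For a stationary $P$, with any marginal, $K_n(P)$ is superadditive by (2). Hence

$$
D(P):=\lim_nK_n(P)/n=\sup_nK_n(P)/n
$$

exists and is lower semicontinuous. It is affine by (3). The chain rule gives

$$
nD(P)=E_P\,\mathrm{KL}\big(P(X_{[1,n]}\in\cdot\mid X_{\le0})\,\|\,r^{[1,n]}\big)=K_n(P)+I_P(X_{[1,n]};X_{\le0}).\tag{4}
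$$

We also use the solution of the Schrödinger problem. The following form is [12, Theorem 4.2], applied to the nonnegative cost $u+v-V$.

**Lemma 1** ([6, 12, 15]). Let $\nu=\nu_1\otimes\nu_2$ be a product of probability measures on Polish spaces. Let $V$ be measurable with $|V(y,z)|\le u(y)+v(z)$, where $u\in L^1(\nu_1)$ and $v\in L^1(\nu_2)$. Then $\mathrm{KL}(\pi\|\nu)-\int V\,d\pi$ has exactly one minimizer among the couplings $\pi$ of $\nu_1$ and $\nu_2$. A coupling is this minimizer if and only if

$$
d\pi/d\nu=\exp\{V(y,z)-\varphi(y)-\psi(z)\}
$$

for some real measurable $\varphi$ and $\psi$. These functions are then integrable and unique up to additive constants.

## 2 Minimum information Markov model of infinite order

**Definition 1** (Dependence function). A dependence function is a finite or infinite series $H=\sum_jh_j$ of the following kind. Each $h_j:\Omega\to\mathbb R$ is measurable and depends only on the coordinates in a nonempty set $A_j\subset[-\ell_j,0]$, where $\ell_j\ge1$. There are measurable $a_j\ge0$ such that

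$$
|h_j(x)|\le\sum_{i\in A_j}a_j(x_i),\qquad c_j:=|A_j|\int a_j\,dr,\qquad\sum_jc_j<\infty .
$$

We call $\ell_j$ the lag and $c_j$ the weight of $h_j$, and $\sup_j\ell_j$ the order of $H$.

Write $h_{j,t}=h_j\circ T^t$. Under any law whose one-dimensional marginals are at most $Cr$,

$$
E|h_{j,t}|\le Cc_j.\tag{5}
$$

This bound makes the series below converge absolutely almost surely. Identities between densities are understood almost everywhere. We consider the problem

$$
\text{minimize}\quad F(P):=D(P)-E_PH\quad\text{over }P\in\mathcal M,\tag{6}
$$

and call a minimizer a *solution*. For a Markov process of order $d$, $F$ differs by a constant from the divergence rate in [19] relative to any kernel (1) with integrable $\kappa$ and $\delta$. We take densities with respect to $r$; an equivalent base measure changes only $\delta$.

With $W_n=\sum_j\min(\ell_j,n)c_j$, the following conditions will be used:

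$$
\text{(S)}\quad\sum_j|A_j|c_j<\infty,\qquad
\text{(L)}\quad\liminf_{n\to\infty}\frac{W_n}{\log n}=0,\qquad
\text{(R)}\quad\sum_j\ell_jc_j<\infty .
$$

Condition (R) says that $W_n$ is bounded. It implies (S) and (L), and it holds at every finite order. Condition (S) is automatic when $|A_j|$ is bounded.

### 2.1 Existence

At infinite order we define the model by the conditional distribution of one observation given all the others, as in Besag's approach [4]. Under (S), let

$$
U=\sum_j\sum_{i\in A_j}h_{j,-i}
$$

be the sum of the translated terms that involve time $0$.

**Definition 2** (Minimum information model). Assume (S). A law $P\in\mathcal M$ is a *model* for $(H,r)$ if there are real measurable $\delta$ and $\psi$ such that

$$
P(X_0\in dx_0\mid X_{\ne0}=x_{\ne0})=\exp\{U(x)-\delta(x_0)-\psi(x_{\ne0})\}\,r(dx_0).\tag{7}
$$

At finite order this is equivalent to (1), as Theorem 4 and its proof show.

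**Theorem 1** (Existence). Let $H$ be a dependence function.

(a) Problem (6) has a solution.

(b) Under (S), the solutions are exactly the models for $(H,r)$. The function $\delta$ is $r$-integrable and, up to an additive constant, is the same for all of them.

*Proof.* See Appendix A. ∎

### 2.2 Uniqueness and its threshold

We say that $P$ has a *trivial tail* if every event in $\mathcal T=\bigcap_n\sigma(X_{\le-n})$ has probability $0$ or $1$. This implies that $P$ is mixing.

**Theorem 2** (Uniqueness). Under (L), problem (6) has exactly one solution, and it has a trivial tail.

*Proof.* See Appendix B. ∎

The proof switches between two components of a nonergodic solution at a random time in each block of length $N$. This preserves the marginal and changes the expected dependence by $O(W_N)$ per block. The switching time can be estimated from the data, so the divergence falls by an amount of order $\log N$.

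**Theorem 3** (Sharpness). Let $\ell_j\ge1$ be integers and let $c_j\ge0$ be summable. If (L) fails, there are a distribution $r$ on $\{0,1\}$ and a dependence function with lags $\ell_j$ and weights $c_j$ for which (6) has more than one solution.

*Proof.* See Appendix C. ∎

Thus (L) is necessary and sufficient for all problems with given lags and weights to have a unique solution. The examples in Theorem 3 do not satisfy (S). Proposition 1 below gives pairwise examples, which do.

### 2.3 Transition kernel

**Theorem 4** (Kernel representation). Under (R), the unique solution $P$ satisfies

$$
P(X_0\in dx_0\mid X_{<0}=x_{<0})=\exp\{H(x)+\kappa(x)-\kappa(T^{-1}x)-\delta(x_0)\}\,r(dx_0),\tag{8}
$$

where $\kappa\in L^1(P)$ depends only on $x_{\le0}$, and $\delta\in L^1(r)$ also satisfies (7).

If the order is at most $d$, then $\kappa$ can be chosen to depend only on $x_{[1-d,0]}$. In that case $P$ is the only element of $\mathcal M$ with a kernel of the form (1).

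*Proof.* See Appendix D. ∎

**Remark 1.** Under (L), the solution is the weak limit of the Markov models obtained by deleting the terms with $\ell_j>d$ and letting $d\to\infty$. Indeed, the deletion changes $F$ by at most $\sum_{\ell_j>d}c_j$ on $\mathcal M$, so these models form a minimizing sequence. Appendix A.2 shows that its limit points are solutions.

### 2.4 Gaussian autoregressive models

Let $\mathcal X=\mathbb R^p$ and

$$
H=\sum_{k\ge1}x_0^\top\Theta_kx_{-k},\qquad\sum_k\|\Theta_k\|<\infty .\tag{9}
$$

For any $r$ with a finite second moment we may take $\ell_k=k$ and $a_k(x)=\|\Theta_k\|\,|x|^2/2$. Then (S) holds. Moreover, (L) holds if $\|\Theta_k\|=o(k^{-2})$, and (R) holds if $\sum_kk\|\Theta_k\|<\infty$.

For a Gaussian marginal there is an exact criterion, which does not require (L). Put

$$
G(\omega)=\sum_k\big(\Theta_ke^{-ik\omega}+\Theta_k^\top e^{ik\omega}\big).
$$

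**Theorem 5** (Gaussian marginal). Let $H$ be as in (9) and let $r=\mathcal N(0,B)$ with $B\succ O$. The following are equivalent.

(i) Problem (6) has exactly one solution, and it has a trivial tail.

(ii) There is a real symmetric $\Lambda$ such that $\Lambda-G(\omega)\succ O$ for almost every $\omega$ and

$$
\frac1{2\pi}\int_{-\pi}^{\pi}(\Lambda-G(\omega))^{-1}d\omega=B.
$$

In this case the solution is the centered Gaussian process with spectral density $(\Lambda-G)^{-1}/2\pi$.

*Proof.* See Appendix E. ∎

**Example 1** (VAR models). Under (L), Theorem 2 shows that (ii) holds for every $B\succ O$. If $\Theta_k=O$ for $k>d$, the solution is Gaussian and, by Theorem 4, Markov of order $d$. It is therefore a VAR($d$) process. This recovers the result of [19], with uniqueness among all stationary processes.

**Example 2** (AR($\infty$) models). For $p=1$ and $B=\tau^2$, monotone convergence shows that (ii) is equivalent to

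$$
\tau^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\max G-G(\omega)} .
$$

For $\Theta_k=\theta k^{-\alpha}$ with $\theta>0$ and $1<\alpha\le2$, the maximum is attained only at $0$, and $G(0)-G(\omega)\asymp|\omega|^{\alpha-1}$. Thus every variance is admissible when $\alpha=2$, and there is a finite critical variance when $\alpha<2$.

### 2.5 Other examples

**Example 3** (Polynomial and circular dependence). Let $r$ be any distribution on $\mathbb R$ with a finite third absolute moment, and let

$$
H=\sum_k\big(\theta_kx_0x_{-k}+\theta_k'x_0^2x_{-k}+\theta_k''x_0x_{-k}^2\big).
$$

If the coefficients are $o(k^{-2})$, there is exactly one model, and it is mixing. The terms with $k=1$ are used for neural data in [19]. The same conclusion holds for $H=\sum_k\theta_k\cos(x_0-x_{-k})$ with $\theta_k=o(k^{-2})$ and any marginal on the circle.

The rate $o(k^{-2})$ cannot be improved for bilinear dependence.

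**Proposition 1.** Let $\theta_k\ge0$ be summable with $\liminf k^2\theta_k>0$. Let $r$ be uniform on $\{-b,b\}$, with $b$ sufficiently large. Then $\sum_k\theta_kx_0x_{-k}$ has a nonergodic model, and $\sum_k\theta_kx_0x_{-2k}$ has more than one model.

*Proof.* Choose $\varepsilon>0$ and $k_0$ such that $\theta_k\ge\varepsilon k^{-2}$ for $k\ge k_0$. Consider the Ising chain with couplings $b^2\theta_k$. On the sublattice $k_0\mathbb Z$, its couplings dominate $b^2\varepsilon k_0^{-2}k^{-2}$.

The chain with couplings $\beta k^{-2}$ has positive spontaneous magnetization for large $\beta$ [8]. By Griffiths' inequality, so does ours for large $b$. Multiply the spins by $b$ and take the equal mixture of the plus and minus states. This law is stationary and nonergodic, has marginal $r$, and satisfies (7) with $\delta=0$. The second assertion follows from Theorem 1(b) and Lemma 4 in Appendix C. ∎

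In particular, suppose that $\theta_k\ge0$ is summable and that $k^2\theta_k$ has a limit in $[0,\infty]$. Then the model for $\sum_k\theta_kx_0x_{-k}$ is unique and ergodic for every marginal of finite variance if and only if this limit is zero.

## 3 Concluding remarks

Within the class of Definition 1, the divergence rate minimization problem is solvable at every order, finite or infinite. Condition (L) is the exact requirement on lags and weights for its solution to be unique.

Two limitations should be noted. First, (L) is not necessary for each individual pair $(H,r)$, as Example 2 with $\alpha=2$ shows. Second, the one-sided representation (8) is proved only under (R). When (S) and (L) hold but (R) fails, we obtain only the two-sided representation (7). The behavior of the estimators in [19] at infinite order is not studied here.

## Appendix A: Proof of Theorem 1

### A.1 Two lemmas

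By (5), $F\ge-\sum_jc_j$ on $\mathcal M$ and $F(r^{\mathbb Z})\le\sum_jc_j$. Thus the infimum in (6) is finite, and every solution has $D(P)<\infty$. Since $F$ is affine, the solutions form a convex set.

**Lemma 2.** Let $P$ be a solution. Let $Q$ be invariant under $T^L$, with $L^{-1}\sum_{t=1}^LQ_{\{t\}}=r$. Then

$$
\sum_{t=1}^L(E_Q-E_P)[H\circ T^t]\le L\liminf_n\frac{K_n(Q)}n-LD(P).
$$

*Proof.* Let $\bar Q$ be the average of the images of $Q$ under $T,\dots,T^L$. Then $\bar Q\in\mathcal M$. Convexity and monotonicity give $K_n(\bar Q)\le K_{n+L}(Q)$. The claim now follows from $F(P)\le F(\bar Q)$. ∎

**Lemma 3.** Let $\pi_m$ and $\pi$ be laws on a product of $k$ spaces, all with the same $k$ marginals. Suppose that $\int g\,d\pi_m\to\int g\,d\pi$ for every bounded measurable $g$. If $V$ is measurable and $|V(y)|\le\sum_{i=1}^ku_i(y_i)$ with integrable $u_i\ge0$, then $\int V\,d\pi_m\to\int V\,d\pi$.

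*Proof.* We have $|V|1_{\{|V|>R\}}\le k\sum_iu_i1_{\{u_i>R/k\}}$. The integral of the right side is the same for all the laws, and it tends to $0$ as $R\to\infty$. ∎

### A.2 Existence of a solution

The set $\mathcal M$ is weakly closed and tight. Let $P^m$ be a minimizing sequence converging weakly to $P\in\mathcal M$.

The numbers $D(P^m)$ are bounded. Hence, for fixed $n$, the densities of $P^m_{[1,n]}$ with respect to $r^{[1,n]}$ have bounded entropy and are uniformly integrable. By the Dunford–Pettis theorem, $P^m_{[1,n]}\to P_{[1,n]}$ against all bounded measurable functions.

Lemma 3 gives $E_{P^m}h_j\to E_Ph_j$ for each $j$. By (5), $E_{P^m}H\to E_PH$. Since $D$ is lower semicontinuous, $P$ is a solution.

### A.3 Every solution is a model

Assume (S), let $P$ be a solution, and put $\nu=r\otimes P_{\ne0}$. By (S), $|U|\le u(x_0)+v(x_{\ne0})$ with integrable $u$ and $v$. Let $\pi=\rho\nu$ be the minimizer in Lemma 1 for $U$. It suffices to prove that $P=\pi$.

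Put $\rho_m=E_\nu[\rho\mid X_{[-m,m]}]$ and $\pi_m=\rho_m\nu$. Since $E_\nu[\rho\mid X_0]=E_\nu[\rho\mid X_{\ne0}]=1$, the same identities hold for $\rho_m$. Thus $\pi_m$ is again a coupling of $r$ and $P_{\ne0}$. Jensen's inequality, martingale convergence and Lemma 3 give

$$
\mathrm{KL}(\pi_m\|\nu)\le\mathrm{KL}(\pi\|\nu),\qquad E_{\pi_m}U\to E_\pi U.\tag{10}
$$

Fix $L>m$. Draw $X\sim P$. Then, independently for each $s\in L\mathbb Z$, redraw $X_s$ given its neighbors within distance $m$, using the conditional law defined by $\pi_m$. The resulting law $Q$ is invariant under $T^L$ and has all its one-dimensional marginals equal to $r$. It agrees with $P$ off $L\mathbb Z$ and with $\pi_m$ on $[1-L,L-1]$.

*Divergence.* Let $J=[1,nL-1]\setminus L\mathbb Z$ and $I_L=I_P(X_0;X_{[1-L,L-1]\setminus\{0\}})$. Conditioning on $X_J$ gives

$$
K_{nL-1}(Q)=\mathrm{KL}(P_J\|r^J)+(n-1)\mathrm{KL}(\pi_m\|\nu).
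$$

Apply (2) to the conditional law of the other $n-1$ coordinates under $P$. Then use convexity to condition each of them only on its neighbors within distance $L-1$. This gives

$$
K_{nL-1}(P)\ge\mathrm{KL}(P_J\|r^J)+(n-1)I_L .
$$

The right side of Lemma 2 is therefore at most $\mathrm{KL}(\pi_m\|\nu)-I_L$.

*Dependence.* If $\ell_j<L$, each translate of $A_j$ contains at most one point of $L\mathbb Z$. Hence

$$
\sum_{t=1}^L(E_Q-E_P)h_{j,t}=\sum_{i\in A_j}(E_{\pi_m}-E_P)h_{j,-i}.
$$

If $\ell_j\ge L$, each side has at most $|A_j|$ nonzero terms, so each is bounded in absolute value by $2|A_j|c_j$. Lemma 2 now yields

$$
I_L-E_PU\le\mathrm{KL}(\pi_m\|\nu)-E_{\pi_m}U+4\sum_{\ell_j\ge L}|A_j|c_j .
$$

As $L\to\infty$, $I_L$ increases to $\mathrm{KL}(P\|\nu)$ and the last sum tends to $0$. Next let $m\to\infty$ and use (10). It follows that $P$ attains the minimum in Lemma 1. Thus $P=\pi$, which is (7).

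### A.4 Every model is a solution

Let $Q$ be a model. By Lemma 1, $\delta\in L^1(r)$. Let $\Delta=[1,n]$, and let $U_\Delta$ be the sum of the $h_{j,t}$ for which $A_j+t$ meets $\Delta$. We first show that, for a real measurable $\psi_\Delta$,

$$
\frac{dQ}{d(r^\Delta\otimes Q_{\Delta^c})}=\exp\Big\{U_\Delta-\sum_{i\in\Delta}\delta(x_i)-\psi_\Delta(x_{\Delta^c})\Big\}.\tag{11}
$$

By (7) and stationarity, $Q$ is equivalent to $r^{\{i\}}\otimes Q_{\ne i}$ for each $i$. Projecting this relation and adding one site at a time shows that $Q$ is equivalent to $r^\Delta\otimes Q_{\Delta^c}$. Call the density $\gamma$.

By (7) at site $i\in\Delta$, the function $\log\gamma-U_\Delta+\sum_{k\in\Delta}\delta(x_k)$ agrees almost everywhere with a function that does not involve $x_i$. This holds for each $i\in\Delta$. By Fubini's theorem it is a function of $x_{\Delta^c}$, which proves (11).

Now let $P$ be a solution. We use the inequality $\log\int e^g\,dr^\Delta\ge\int g\,dP_\Delta-K_n(P)$, valid for $g\in L^1(P_\Delta)$. Applied to the normalization of (11), it bounds $\psi_\Delta$ below by an integrable function and gives

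$$
E_Q\psi_\Delta\ge E_{P_\Delta\otimes Q_{\Delta^c}}U_\Delta-n\int\delta\,dr-K_n(P).
$$

On the other hand, monotonicity gives

$$
K_n(Q)\le E_Q\log\gamma=E_QU_\Delta-n\int\delta\,dr-E_Q\psi_\Delta .
$$

Consequently

$$
K_n(Q)-E_QU_\Delta\le K_n(P)-E_{P_\Delta\otimes Q_{\Delta^c}}U_\Delta.\tag{12}
$$

For each $j$, exactly $n-\min(\ell_j,n)$ of the windows $[t-\ell_j,t]$ lie in $\Delta$. At most $\min(2\ell_j,n|A_j|)$ other translates of $h_j$ occur in $U_\Delta$. The two expectations in (12) therefore differ from $nE_QH$ and $nE_PH$, respectively, by at most

$$
\sum_jc_j\{\min(\ell_j,n)+\min(2\ell_j,n|A_j|)\}.
$$

This is $o(n)$ by (S) and dominated convergence. Dividing (12) by $n$ and passing to the limit gives $F(Q)\le F(P)$.

### A.5 Uniqueness of $\delta$

Let $P$ and $P'$ be solutions. Then $\bar P=(P+P')/2$ is a solution, so it satisfies (7) with some $\bar\delta$. The density $dP/d\bar P$ is shift invariant, and hence almost surely equal to a function of $X_{<0}$. Thus $P$ satisfies (7) with $\bar\delta$, and so does $P'$. The uniqueness in Lemma 1 completes the proof. ∎

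## Appendix B: Proof of Theorem 2

### B.1 Every solution is ergodic

Suppose that a solution $P$ is not ergodic. Bounded functions of finitely many coordinates are dense in $L^1(P)$. So there is a bounded function $f$ of some $x_{[0,m]}$ whose ergodic limit $\bar f$ is not almost surely constant. After subtracting a constant from $f$, we may assume that

$$
P(\bar f=0)=0,\qquad\alpha:=P(\bar f>0)\in(0,1).
$$

Put $P_1=P(\cdot\mid\bar f>0)$ and $P_2=P(\cdot\mid\bar f<0)$. These laws are stationary, and $P=\alpha P_1+(1-\alpha)P_2$. Their marginals are at most $Cr$, where $C=1/\min(\alpha,1-\alpha)$.

*The competing process.* Let $\mu_s$ be the law under which $X_{\le s}$ follows $P_1$ and, independently, $X_{>s}$ follows $P_2$. Put $\eta=1/(2C)$ and

$$
\tau=\lfloor(\alpha+\eta Z)N+Z'\rfloor,
$$

where $Z$ and $Z'$ are independent and uniform on the real intervals from $-1$ to $1$ and from $0$ to $1$. For large $N$,

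$$
0\le\tau\le N-m,\qquad E\tau=\alpha N,\qquad\max_s\Pr(\tau=s)\le\frac1{2\eta N}.
$$

Given $\tau$, draw $Y$ from $(\mu_\tau)_{[1,N]}$. Let $Q$ be the law of a concatenation of independent copies of $Y$. Since $E\tau=\alpha N$, the average of its marginals over one block is $r$. Thus Lemma 2 applies with $L=N$.

*Divergence.* By (3), the bound $K_s(P_i)\le sD(P_i)$, and the affinity of $D$,

$$
K_N(Q)=E[K_\tau(P_1)+K_{N-\tau}(P_2)]-I(\tau;Y)\le ND(P)-I(\tau;Y).
$$

Also $K_{nN}(Q)=nK_N(Q)$.

*Dependence.* Condition on the switching times of all the blocks, and let $s$ be that of the block $[1,N]$. The conditional mean of $h_{j,t}$ is $E_{P_1}h_j$ if $\ell_j<t\le s$. It is $E_{P_2}h_j$ if $s+\ell_j<t\le N$.

There are at most $2\min(\ell_j,N)$ other values of $t\in[1,N]$. By (5), the conditional mean at each of them differs from either of these numbers by at most $2Cc_j$. Averaging over the switching times gives

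$$
\sum_{t=1}^N(E_Q-E_P)[H\circ T^t]\ge-4CW_N .
$$

Lemma 2 therefore implies

$$
I(\tau;Y)\le4CW_N.\tag{13}
$$

*Estimation of the switching time.* Under $\mu_0$, the ergodic theorem in the two directions of time gives, almost surely as $v\to\infty$,

$$
\sum_{t=1}^{v}f\circ T^t\to-\infty,\qquad\sum_{t=1-v}^{0}f\circ T^t\to+\infty .
$$

In the second sum, at most $m$ terms involve $X_{>0}$. Choose an integer $R$ such that, with probability at least $1/2$, the first sum is negative and the second is positive for all $v>R$. This choice does not depend on $N$.

Let $\hat\tau$ be the first maximizer of $u\mapsto\sum_{t=1}^uf\circ T^t$ over $0\le u\le N-m$. It is a function of $Y$. Since $\mu_s$ is a shift of $\mu_0$, the event $\{|\hat\tau-\tau|\le R\}$ has probability at least $1/2$. If $\tau$ and $Y$ were independent with the same marginals, its probability would be at most $(2R+1)/(2\eta N)$. Monotonicity of $\mathrm{KL}$, applied to this event, gives for large $N$

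$$
I(\tau;Y)\ge\frac12\log\frac{2\eta N}{2R+1}-\log2 .
$$

Together with (13), this yields $\liminf W_N/\log N\ge1/(8C)$, contrary to (L).

Thus every solution is ergodic. The average of two distinct solutions would be a nonergodic solution, so the solution is unique.

### B.2 Triviality of the tail

Let $P$ be the solution, and let $P^x$ be a regular conditional law given $\mathcal T$. On $\Omega\times\Omega=(\mathcal X^2)^{\mathbb Z}$, consider the relatively independent joining

$$
Q=\int P^x\otimes P^x\,P(dx).
$$

It is stationary because $T^{-1}\mathcal T=\mathcal T$.

Write $D_2$ for the divergence rate relative to $r\otimes r$. Since $\mathcal T\subset\sigma(X_{\le0})$, convexity and (4) give

$$
\mathrm{KL}\big(Q_{[1,n]}\|(r\otimes r)^{[1,n]}\big)\le2\int K_n(P^x)\,P(dx)\le2nD(P).
$$

Hence $\bar Q=(Q+P\otimes P)/2$ satisfies $D_2(\bar Q)\le2D(P)$. Its marginal $\tilde r$ is a coupling of $r$ with itself, and $e:=\mathrm{KL}(\tilde r\|r\otimes r)\le D_2(\bar Q)<\infty$.

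Consider problem (6) on $\mathcal X^2$, with marginal $\tilde r$ and dependence function $H(x)+H(x')$. Its lags are $\ell_j$ and its weights are $2c_j$, so (L) holds. Let $Q'$ be a competitor with component processes $Q'_1,Q'_2\in\mathcal M$. By (2), its objective value is

$$
D_2(Q')-e-E_{Q'_1}H-E_{Q'_2}H\ \ge\ F(Q'_1)+F(Q'_2)-e\ \ge\ 2F(P)-e .
$$

The law $\bar Q$ attains this bound. It is therefore ergodic by B.1, which forces $Q=P\otimes P$. For $A\in\mathcal T$ we obtain $P(A)=Q(A\times A)=P(A)^2$. ∎

## Appendix C: Proof of Theorem 3

We first turn nonergodicity into nonuniqueness.

**Lemma 4.** Let $H^{(2)}$ be obtained from $H$ by replacing each $x_i$ by $x_{2i}$. If (6) has a nonergodic solution for $(H,r)$, then it has more than one solution for $(H^{(2)},r)$.

*Proof.* Let $P$ be the nonergodic solution. For $Q\in\mathcal M$, the even and odd subsequences have a common law $Q^e\in\mathcal M$. By (2), $D(Q)\ge D(Q^e)$, and $E_QH^{(2)}=E_{Q^e}H$. The minimum for $H^{(2)}$ is therefore at least $F(P)$.

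For a stationary law $R$, let $R^\star$ be the law of two independent copies interleaved on the even and odd sites. It is stationary, with $D(R^\star)=D(R)$ and $E_{R^\star}H^{(2)}=E_RH$.

Decompose $P=\alpha P_1+(1-\alpha)P_2$ by conditioning on an invariant event $A$ of probability $\alpha\in(0,1)$. Both $P^\star$ and $\alpha P_1^\star+(1-\alpha)P_2^\star$ belong to $\mathcal M$ and have objective value $F(P)$. The event that the even subsequence lies in $A$ and the odd one does not has probability $\alpha(1-\alpha)$ under the first law and $0$ under the second. ∎

Suppose that (L) fails. Put $m_j=\lfloor\ell_j/2\rfloor$, $c=\sum_jc_j$ and $W_n'=\sum_j\min(m_j,n)c_j$. Since $m_j\ge\ell_j/3$ for $\ell_j\ge2$, we have $W_n'\ge(W_n-c)/3$. As $W_n$ is unbounded, we also have $W_1'>0$. Hence there is $\varepsilon>0$ such that $W_n'\ge\varepsilon\log(n+1)$ for all $n\ge0$.

For $b>1$, take $\mathcal X=\{0,1\}$, $r(\{1\})=1/b$ and

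$$
h_j(x)=b\,c_j\,x_0x_{-1}\cdots x_{-m_j}.
$$

The bound $a_j(x)=bc_jx/(m_j+1)$ gives weight $c_j$. The terms of $H^{(2)}$ have the same weights and depend only on coordinates in $[-\ell_j,0]$. By Lemma 4, it suffices to find a nonergodic solution for $H$.

Put $Z=\sum_{n\ge0}e^{-bW_n'}$ and $q_n^\circ=e^{-bW_n'}/Z$. Choose $b$ so large that

$$
\sum_nnq_n^\circ\le\sum_{n\ge1}(n+1)^{1-\varepsilon b}<1/b.\tag{14}
$$

For a stationary binary law $P$, let $\mathrm{ent}(P)$ be its entropy rate and $y=P(X_0=1)$. Define

$$
\Phi(P)=\mathrm{ent}(P)+E_PH-bcy-(1-y)\log Z .
$$

This functional is affine, and $F+\Phi$ is constant on $\mathcal M$.

Let $P$ be ergodic with $y<1$. Its paths split into words consisting of $n\ge0$ ones followed by a zero. These words occur with frequencies $(1-y)q_n$ per site, where $q$ is a probability distribution and $(1-y)\sum_nnq_n=y$. A run of $n$ ones contributes

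$$
b\sum_jc_j\{n-\min(m_j,n)\}=b(cn-W_n')
$$

to $\sum_tH\circ T^t$. Therefore

$$
E_PH=bcy-(1-y)\,b\sum_nq_nW_n' .
$$

By Abramov's formula [1], $\mathrm{ent}(P)$ is $1-y$ times the entropy rate of the sequence of words. The latter is at most $-\sum_nq_n\log q_n$, with equality for independent words. It follows that

$$
\Phi(P)\le-(1-y)\,\mathrm{KL}(q\|q^\circ)\le0 .
$$

The stationary renewal process with independent words of law $q^\circ$ has $\Phi=0$. By (14), its density of ones is less than $1/b$. The point mass on the all-ones path also has $\Phi=0$. A nontrivial mixture of these two laws therefore belongs to $\mathcal M$, is nonergodic, and is at least as good as every ergodic element of $\mathcal M$.

A solution exists by Theorem 1. If it is ergodic, this mixture is a solution too. In either case there is a nonergodic solution. ∎

## Appendix D: Proof of Theorem 4

### D.1 Joint law of the past and the future

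Assume (R), and put

$$
\nu=P_{\le0}\otimes P_{\ge1},\qquad V=\sum_j\sum_{t=1}^{\ell_j}h_{j,t}.
$$

By (R), $|V|$ is bounded by the sum of an integrable function of $x_{\le0}$ and an integrable function of $x_{\ge1}$. Let $\pi$ be the minimizer in Lemma 1. We claim that $P=\pi$.

Both halves of $\pi_{[1-L,L]}$ have the law of an $L$-block of $P$. Hence there is a law $Q$ under which the blocks $X_{[iL+1,(i+1)L]}$ form a stationary Markov chain whose consecutive pairs have law $\pi_{[1-L,L]}$. The chain rule gives

$$
K_{nL}(Q)=nK_L(P)+(n-1)I_\pi(X_{[1-L,0]};X_{[1,L]})\le nK_L(P)+(n-1)\mathrm{KL}(\pi\|\nu).
$$

By (4), the right side of Lemma 2 is at most $\mathrm{KL}(\pi\|\nu)-I_P(X_{[1,L]};X_{\le0})$.

The law $Q$ agrees with $P$ on $[1,L]$ and with $\pi$ on $[1-L,L]$. Thus, for $\ell_j\le L$,

$$
\sum_{t=1}^L(E_Q-E_P)h_{j,t}=\sum_{t=1}^{\ell_j}(E_\pi-E_P)h_{j,t}.
$$

For $\ell_j>L$, each side is bounded in absolute value by $2\ell_jc_j$. Lemma 2 gives

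$$
I_P(X_{[1,L]};X_{\le0})-E_PV\le\mathrm{KL}(\pi\|\nu)-E_\pi V+4\sum_{\ell_j>L}\ell_jc_j .
$$

Letting $L\to\infty$ proves the claim. Therefore

$$
dP/d\nu=\exp(V-\kappa-\chi),\tag{15}
$$

where $\kappa$ is an integrable function of $x_{\le0}$ and $\chi$ is an integrable function of $x_{\ge1}$.

### D.2 The kernel

By (7), $P_{\le0}$ has a positive density $g$ with respect to $P_{<0}\otimes r$. Likewise, $P_{\ge0}$ has a positive density $\tilde g$ with respect to $r\otimes P_{>0}$. Put $\lambda=P_{<0}\otimes r\otimes P_{>0}$. Applying (15) and its shift gives

$$
\frac{dP}{d\lambda}=g\exp(V-\kappa-\chi)=\tilde g\exp\{(V-\kappa-\chi)\circ T^{-1}\}.\tag{16}
$$

We have $V\circ T^{-1}-V=H-\tilde H$, where $\tilde H=\sum_jh_{j,\ell_j}$ depends only on $x_{\ge0}$. Taking logarithms in (16),

$$
\log g-H-\kappa+\kappa\circ T^{-1}=\log\tilde g-\tilde H+\chi-\chi\circ T^{-1}\qquad\lambda\text{-a.e.}
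$$

The left side depends only on $x_{\le0}$, and the right side only on $x_{\ge0}$. Since $\lambda$ is a product measure, both are equal to a function $-\delta(x_0)$. This proves (8).

Substituting in (16) gives

$$
dP/d\lambda=\exp\{H+V-\delta(x_0)-\kappa\circ T^{-1}-\chi\}.
$$

The function $H+V-U$ does not involve $x_0$. Hence this $\delta$ satisfies (7), and it is integrable by Theorem 1.

### D.3 Finite order

Suppose that the order is at most $d$. By (15), $e^\kappa=\int e^{V-\chi}\,dP_{\ge1}$. The right side depends only on $x_{[1-d,0]}$.

Conversely, let $Q\in\mathcal M$ have a kernel (1) with any real measurable $\kappa$ and $\delta$. For $n\ge d$, the conditional density of $X_{[0,n]}$ given $X_{<0}$ is

$$
\exp\Big\{\sum_{t=0}^n\big(H\circ T^t-\delta(x_t)\big)+\kappa(x_{[n-d+1,n]})-\kappa(x_{[-d,-1]})\Big\}.
$$

It involves $x_0$ only through $U-\delta(x_0)$. Thus the conditional law of $X_0$ given $X_{<0}$ and $X_{[1,n]}$ is the right side of (7) for every $n\ge d$. Letting $n\to\infty$ shows that $Q$ is a model. Theorems 1 and 2 give $Q=P$. ∎

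## Appendix E: Proof of Theorem 5

We use two facts about stationary vector sequences with finite variance [13]. A purely nondeterministic sequence has an absolutely continuous spectral measure. A sequence with a spectral density $f$ such that $\log\det f$ is integrable is purely nondeterministic.

A centered Gaussian sequence is purely nondeterministic exactly when its tail is trivial. Indeed, a trivial tail forces the linear remote past to vanish. The converse follows from the Wold representation and the zero–one law.

For a real symmetric $\Lambda\succ O$, put

$$
Y_t=\sum_k(\Theta_kX_{t-k}+\Theta_k^\top X_{t+k}),\qquad\xi_t=\Lambda X_t-Y_t .
$$

Then $U=X_0^\top Y_0$. Equation (7) with $\delta(x)=x^\top(\Lambda-B^{-1})x/2$ is equivalent to

$$
\xi_0\mid X_{\ne0}\ \sim\ \mathcal N(0,\Lambda).\tag{17}
$$

Define the spectral measure $S$ by $EX_tX_0^\top=\int e^{it\omega}S(d\omega)$. Condition (17) implies $E\xi_tX_0^\top=1_{\{t=0\}}I_p$, that is,

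$$
(\Lambda-G(\omega))\,S(d\omega)=I_p\,d\omega/2\pi.\tag{18}
$$

For a centered Gaussian process, (18) conversely implies (17). Under (18), $\Lambda-G\succ O$ almost everywhere, and the absolutely continuous part of $S$ has density $f=(\Lambda-G)^{-1}/2\pi$.

**(i) implies (ii).** Let $P$ be the solution, and let $P'$ be the centered Gaussian process with the same covariances. Then $P'\in\mathcal M$ and $E_{P'}H=E_PH$. Since $K_n(P)<\infty$, the covariance matrix of $X_{[1,n]}$ is nonsingular. The function $\log(dP'_{[1,n]}/dr^{[1,n]})$ is quadratic, so it has the same mean under both laws. Hence

$$
K_n(P)=\mathrm{KL}(P_{[1,n]}\|P'_{[1,n]})+K_n(P')\ge K_n(P').
$$

By uniqueness, $P=P'$.

The conditional law of $X_0$ given $X_{\ne0}$ is therefore Gaussian, and it is nondegenerate by (7). Write it as $\mathcal N(\zeta,\Lambda^{-1})$, with $\Lambda$ constant and $E\zeta=0$. Comparison with (7) shows that $x_0^\top(\Lambda\zeta-Y_0)$ is the sum of a function of $x_0$ and a function of $x_{\ne0}$. Thus $\Lambda\zeta-Y_0$ is almost surely constant, and it vanishes because its mean is zero.

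This gives (17) and (18). The tail is trivial, so $S$ is absolutely continuous. Its total mass is $B$, which proves (ii).

**(ii) implies (i).** Averaging $\Lambda-G$ over $\omega$ gives $\Lambda\succ O$. Let $P^\Lambda\in\mathcal M$ be the centered Gaussian process with spectral density $f=(\Lambda-G)^{-1}/2\pi$. It satisfies (18), hence (17), and so it is a solution by Theorem 1.

Since $G$ is bounded, $f$ is bounded below by a positive multiple of $I_p$. As $f$ is also integrable, $\log\det f$ is integrable. Thus $P^\Lambda$ has a trivial tail.

Let $P$ be any solution. By Theorem 1(b) it has the same $\delta$, so it satisfies (17) and (18). The absolutely continuous part of its spectral measure already has mass $B$. The singular part therefore vanishes, and $P$ has the covariances of $P^\Lambda$.

It remains to show that $P$ is Gaussian. By (11), the conditional law of $X_\Delta$ given $X_{\Delta^c}$ is Gaussian, with a constant precision matrix $J_\Delta$. The vector $\xi_\Delta$ is minus the gradient of its log density, and hence has law $\mathcal N(0,J_\Delta)$. So $(\xi_t)$ is a Gaussian process.

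An element of the closed linear span of $(X_t)$ is represented by a vector function $\varphi\in L^2(f)$. The lower bound on $f$ gives $\varphi\in L^2(d\omega)$. If the element is orthogonal to every $\xi_t$, then (18) shows that all Fourier coefficients of $\varphi$ vanish, so the element is zero. Thus every coordinate of every $X_t$ lies in the closed linear span of $(\xi_t)$. It follows that $P$ is Gaussian, and $P=P^\Lambda$. ∎
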